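# Channel capacity sets the sample complexity of linear prediction with missing values

Claude

*Autonomous unpublished manuscript*

**Abstract.** With missing covariates, linear prediction splits into one regression per missing pattern, and the known general guarantees need a sample size exponential in the entropy of the pattern. We show that the true exponent is a different quantity. View the missingness mechanism as a noisy channel from the data to the pattern, and let $C$ be its Shannon capacity. For every mechanism that hides entries independently given the data, whether MCAR, MAR or MNAR, competing with the best pattern-by-pattern linear predictor in dimension $d$ takes $\exp(C+O(\sqrt{C\log d}+\log d))$ observations. Below this threshold, no method is appreciably better than the zero predictor in the worst case. Above it, a single estimator succeeds without knowing the mechanism and without any assumption on the covariates. The upper bound comes from a new complexity measure, defined for every joint law, which also covers dependent entries and latent causes of missingness. For patterns with maximal leakage $\log K$, we obtain the rate $d\sqrt{K/n}$ up to a logarithm and show that it cannot be improved.

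## 1 Introduction

A predictor trained on incomplete records is usually applied to incomplete records too. Its best form depends on which entries are present, for two reasons. The observed covariates must stand in for the absent ones, and the absence itself may say something about the individual. With $d$ covariates, even a linear model turns into as many as $2^d$ regression problems.

Ayme, Boyer, Dieuleveut and Scornet (2022) measure this cost through the law $p$ of the pattern. Writing $\mathfrak C_p(\tau)=\sum_m p_m\wedge\tau$, they bound the excess risk by $\mathfrak C_p(d/n)$ up to logarithms. They also prove a lower bound of order $\mathfrak C_p(1/n)$ in the worst case over data with pattern law $p$. These quantities are small only when most test patterns have been seen in training, which takes exponentially many observations if entries are lost independently at a constant rate. Their lower bound persists under the MAR condition of Rubin (1976), and they leave open which assumptions on the missingness allow better guarantees.

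We answer this question by fixing the *mechanism*, that is, the law of the pattern given the data. The number of patterns then plays no role of its own. What has an exponential cost is the information that the pattern can carry about the individual.

**Related work.** Le Morvan et al. (2020a, 2020b) derive pattern-wise linear Bayes predictors in Gaussian models. Ayme et al. (2023) analyze zero imputation under MCAR. Ma, Wang and Samworth (2025) obtain nonparametric rates under any mechanism, assuming that the patterns fall into cells that share a regression function. Caramanis, Kalavasis and Kouridakis (2026) prove exponential lower bounds for a different task, parameter estimation under MNAR contamination. We know of no earlier result that identifies the difficulty of prediction mechanism by mechanism.

Several of our tools are borrowed. That about $e^{I}$ random inputs can simulate a channel of mutual information $I$ is the principle behind resolvability (Han and Verdú, 1993) and is closely related to importance sampling (Chatterjee and Diaconis, 2018). We combine it with a weighted version of the leave-one-out argument of Forster and Warmuth (2002) and Mourtada, Vaškevičius and Zhivotovskiy (2021). Learning a synthetic sample recalls dataset distillation (Wang et al., 2018), and aggregating an empirical cover is standard (Rakhlin et al., 2017). Our main lower bound uses Shannon's random codes, analyzed as in Yassaee et al. (2013).

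**Contributions.** We introduce a complexity $\mathfrak L\le\mathfrak C_p$ and an estimator that adapts to it under every joint law (Section 3). We show that $\mathfrak L$ characterizes the minimax risk of each factorized mechanism, and deduce a sharp threshold at the Shannon capacity (Section 4.1). Three examples show exponential gains over $\mathfrak C_p$ (Section 4.2), and a matching lower bound gives the rate at a fixed leakage (Section 4.3). The results are statistical: our estimator is not computationally efficient. Proofs are in the appendices.

**Notations.** The set $\{1,\dots,n\}$ is written $[n]$, and $\lesssim$ hides universal constants. Logarithms are natural. The map $T$ clips a real number to $[-1,1]$. Throughout, $n\ge2$ and
$$\kappa_n=\frac{d^2\log(nd)}{n}.$$

## 2 Missingness mechanisms as channels

### 2.1 Setting

Let $X\in\mathbb R^d$, $Y\in[-1,1]$ and $M\in\mathcal M=\{0,1\}^d$, where $M_j=1$ means that $X_j$ is hidden. Put $p_m=\mathbb P(M=m)$ and $Z=(X_{\mathrm{obs}(M)},M)$. The learner receives $n$ independent copies of $(Z,Y)$.

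Let $\mathcal F_b$ be the space of predictors that are affine in the observed covariates on each pattern, with unrestricted coefficients. Define
$$R(f)=\mathbb E(Y-f(Z))^2,\qquad \mathcal E(f)=R(f)-\inf_{g\in\mathcal F_b}R(g).$$
When the Bayes predictor $f^\star$ lies in $\mathcal F_b$, this is the excess risk of Ayme et al. (2022). Otherwise the two differ by their approximation term $A_{\mathcal F_b}$.

Nothing is assumed about $X$, not even moments. Boundedness of $Y$ is a convenience. If $\mathbb Ee^{Y^2/\sigma^2}\le2$, clipping $Y$ at $2\sigma\sqrt{\log n}$ changes every root risk by $O(\sigma/n)$, so our upper bounds hold with an extra factor $O(\sigma^2\log n)$.

### 2.2 Factorizations

**Definition 2.1.** A *factorization* of the law of $(X,Y,M)$ consists of a function $q:\mathcal M\to[0,\infty)$ and a random array $W\in[0,\infty)^{[d]\times\{0,1\}}$, possibly on a larger probability space, such that
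$$\mathbb P(M=m\mid X,Y,W)=\pi_W(m):=q(m)\prod_{j=1}^d W_{j,m_j}.\tag{1}$$

Neither $q$ nor $W$ is known to the learner. There are three basic cases.

- Under MCAR, take $q=p$ and all entries of $W$ equal to one.
- If the $M_j$ are independent given the data and some latent variables, take $q\equiv1$ and let $W$ list their conditional probabilities.
- Every law has the trivial factorization $q\equiv 1$, $W_{j,b}=\mathbf 1_{M_j=b}$.

A *mechanism* is a Markov kernel $\pi(m\mid x)$ on a Borel set $\mathcal X\subset\mathbb R^d$. It is *factorized* if $\pi(m\mid x)=q(m)\prod_jw_{j,m_j}(x)$ with nonnegative factors. It is *conditionally independent* if
$$\pi(m\mid x)=\prod_{j=1}^d\phi_j(x)^{m_j}(1-\phi_j(x))^{1-m_j}\tag{2}$$
for arbitrary measurable $\phi_j:\mathcal X\to[0,1]$. Form (2) contains self-masking, coordinate-wise logistic models and all deterministic mechanisms.

## 3 A distribution-free bound adaptive to the information in the pattern

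### 3.1 The leakage complexity

Given a factorization, define the *leakage complexity*
$$\mathfrak L(\tau)=\sum_{m\in\mathcal M}\ \sup\Big\{\mathbb E[\psi(W)\pi_W(m)]\ :\ 0\le\psi\le1,\ \mathbb E\psi(W)\le\tau\Big\}.$$
Imagine an observer who sees only the pattern and then selects a fraction $\tau$ of the population on the basis of $W$. The best probability that this selection contains the individual is $\mathfrak L(\tau)$. It equals one for $\tau\ge1$. The same linear program appears in converse bounds for channel coding (Polyanskiy et al., 2010; Barman and Fawzi, 2018).

We also set
$$\Lambda=\frac{\pi_W(M)}{p_M},\qquad I(W;M)=\mathbb E\log\Lambda,\qquad K(W)=\sum_m\operatorname{ess\,sup}\pi_W(m).$$
The quantity $\log K(W)$ is the maximal leakage of Issa et al. (2020).

**Lemma 3.1.** Let $\tau\in(0,1]$.

1. We have $\tau\le\mathfrak L(\tau)\le\mathfrak C_p(\tau)$. The first inequality is an equality if $W$ is constant, and the second if $M$ is a function of $W$.
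2. For every $t>0$ and every probability vector $Q$ on $\mathcal M$,
$$\mathfrak L(\tau)\le t\tau+\mathbb P\big(\pi_W(M)>tQ_M\big).$$
In particular, $\mathfrak L(\tau)\le t\tau+\mathbb P(\Lambda>t)$ and $\mathfrak L(\tau)\le K(W)\tau$.

Thus $\mathfrak C_p$ is the value of $\mathfrak L$ for a noiseless channel.

### 3.2 Regression on a learned synthetic sample

For $u=(u_0,\dots,u_d)$, let $u^{(m)}$ be obtained by zeroing the coordinates $j\in[d]$ with $m_j=1$. A *synthetic sample* of size $N$ is a list $v=(u_k,y_k,w_k)_{k\in[N]}$, where $u_k\in\mathbb R^{d+1}$, $y_k\in\mathbb R$ and $w_k$ is an array as in Definition 2.1. It describes $N$ fictitious complete records, each with its own propensities to lose entries.

Let $\theta_m(v)$ be the minimum-norm minimizer of
$$\theta\mapsto\sum_{k=1}^N\Big(\prod_{j=1}^d w_{k,j,m_j}\Big)\big(y_k-\langle\theta,u_k^{(m)}\rangle\big)^2,\tag{3}$$
and define $f_v(Z)=T\langle\theta_M(v),(1,X)^{(M)}\rangle$. All $2^d$ regressions now share $N(3d+2)$ parameters. Let $\mathcal G_N$ be the class of rounded predictors $\lfloor nf_v\rfloor/n$ with $v$ of size $N$.

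The estimator is built in two stages, with $n'=\lfloor n/2\rfloor$.

1. For each $N\in[n]$, keep one member of $\mathcal G_N$ for each vector of values attained on $Z_1,\dots,Z_{n'}$. Call this finite set $\mathcal H_N$. Let $\lambda$ be the prior that draws $N$ uniformly and then a uniform member of $\mathcal H_N$.
2. For $n'<i\le2n'$, let $\hat f_i$ be the mean of $g$ under weights proportional to $\lambda(g)\exp\big(-\frac18\sum_{n'<l<i}(Y_l-g(Z_l))^2\big)$. Output the average $\hat f$ of the $\hat f_i$.

All classes involved are semi-algebraic, and we take the choices in the first stage to be measurable.

**Theorem 3.2.** There is a universal constant $c_0$ such that, for every law of $(X,Y,M)$ and every factorization of it,
$$\mathbb E\,\mathcal E(\hat f)\le\inf_{0<\tau\le1}\Big\{4\mathfrak L(\tau)+c_0\frac{\kappa_n}{\tau}\Big\}.\tag{4}$$
The same estimator satisfies $\mathbb E\,\mathcal E(\hat f)\lesssim\log(nd)\,\mathfrak C_p(d/n)$.

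The second statement recovers the rate of Ayme et al. (2022). The first can be small even if no pattern is ever observed twice.

**Corollary 3.3.** For every factorization, $\mathbb E\,\mathcal E(\hat f)\lesssim\sqrt{K(W)\,\kappa_n}$. If $\kappa_n<1$, then also
$$\mathbb E\,\mathcal E(\hat f)\lesssim\frac{I(W;M)+1}{\log(1/\kappa_n)}.$$

The information has to be measured through a factorization. Take $X=0$, $M$ uniform and $Y=g(M)$ for a random sign function $g$. Then $I((X,Y);M)\le\log2$, yet every estimator has average excess risk at least $1-n2^{-d}$.

## 4 Main result: a sharp threshold at the capacity of the mechanism

### 4.1 The minimax risk of a given mechanism

Let $\mathcal P(\pi)$ be the set of laws with $X\in\mathcal X$, $|Y|\le1$ and $\mathbb P(M=m\mid X,Y)=\pi(m\mid X)$. Define
$$\mathcal R_n(\pi)=\inf_{\tilde f}\ \sup_{\mathbb P\in\mathcal P(\pi)}\mathbb E\,\mathcal E(\tilde f),$$
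where the estimator $\tilde f$ may depend on $\pi$. The zero predictor gives $\mathcal R_n(\pi)\le1$. For factorized $\pi$, let $\mathfrak L_\pi(\tau)$ be the supremum of $\mathfrak L(\tau)$ over the laws of $X$, with $W=w(X)$.

**Theorem 4.1.** For every factorized mechanism and every $\varepsilon\in(0,1)$,
$$\mathfrak L_\pi\Big(\frac{\varepsilon^3}{n}\Big)-3\varepsilon\ \le\ \mathcal R_n(\pi)\ \le\ 4\,\mathfrak L_\pi\Big(\frac{c_0d^2\log(nd)}{\varepsilon n}\Big)+\varepsilon .$$
The upper bound is achieved by $\hat f$, which does not use $\pi$. The lower bound holds even if the training covariates are fully observed.

For conditionally independent mechanisms, a single number locates the drop of $\mathfrak L_\pi$. It is the Shannon capacity
$$C=\sup_{\text{laws of }X}I(X;M)\in[0,d\log2].$$
Put $\Delta=4+2\sqrt{C(2+\log(d+1))}$.

**Theorem 4.2.** Let $\pi$ be any mechanism of the form (2), and let $\varepsilon\in(0,1)$.

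1. If $n\ge36c_0\,\varepsilon^{-2}d^2\log(nd)\,e^{C+12\Delta/\varepsilon}$, then $\mathbb E\,\mathcal E(\hat f)\le\varepsilon$ for every law in $\mathcal P(\pi)$.
2. If $n\le(\varepsilon/3)^2e^{C-3\Delta/\varepsilon}$, then $\mathcal R_n(\pi)\ge1-\varepsilon$.

Consequently, the smallest $n=n^\star(\varepsilon)$ with $\mathcal R_n(\pi)\le\varepsilon$ satisfies
$$\big|\log n^\star(\varepsilon)-C\big|\le c_\varepsilon\Big(\sqrt{C\log(2d)}+\log(2d)\Big),\tag{5}$$
where $c_\varepsilon$ depends only on $\varepsilon$.

At any fixed accuracy, **polynomially many observations suffice if and only if $C=O(\log d)$.** If $C/\log d\to\infty$, the minimax risk falls from $1-o(1)$ to $o(1)$ at $\log n=(1+o(1))C$.

Theorem 4.2 requires concentration of the information density $\log\Lambda$. Classical estimates have fluctuations of order $\sqrt d$ (see Polyanskiy and Verdú, 2014), which is too coarse when $C$ is small. The next lemma replaces the dimension by the capacity.

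**Lemma 4.3.** Under (2), every law of $X$ satisfies $\mathbb E(\log\Lambda-C)_+\le\Delta-1$.

The proof does not use that the channel input is the covariate vector. Part 1 of Theorem 4.2 therefore also holds when the $\phi_j$ depend on $Y$ or on latent variables, with $C$ the capacity of that channel.

**Remark 4.4 (linear models).** Assuming a linear model does not lower the exponent. Add a covariate $X_{d+1}=Y$, hidden with probability $\eta$ independently of everything else. The capacity is unchanged, the model is exactly linear, and both lower bounds hold after multiplication by $\eta$. They still hold if $X_1,\dots,X_d$ are reset to zero once the pattern is drawn. In that case $W$ is latent and $f^\star\in\mathcal F_b$.

### 4.2 Examples

#### Example 1: Self-masking

Let $\mathcal X=\mathbb R^d$ and let $\phi_j$ depend only on $x_j$, with infimum $a_j$ and supremum $b_j$. Writing $\mathsf h$ for the binary entropy,
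$$C=\sum_{j=1}^d\max_{0\le t\le1}\Big\{\mathsf h\big((1-t)a_j+tb_j\big)-(1-t)\mathsf h(a_j)-t\,\mathsf h(b_j)\Big\}.$$
Indeed, $I(X;M)\le\sum_j\{\mathsf h(\mathbb E\phi_j)-\mathbb E\mathsf h(\phi_j)\}$, with equality for independent covariates. By concavity, it is best to put the mass of $\phi_j$ at its extremes.

If each probability ranges over $[0.2,0.3]$, then $C\approx0.0067\,d$, whereas the entropy of the pattern exceeds $0.5\,d$.

If each ranges over $[\frac{1-\delta}2,\frac{1+\delta}2]$, then $d\delta^2/2\le C\le d\delta^2$. The sample complexity is then polynomial exactly when $\delta=O(\sqrt{\log d/d})$. Moreover $\mathbb E[2^d\pi(M\mid X)]\le e^{d\delta^2}$. Lemma 3.1 with uniform $Q$ and Markov's inequality give $\mathfrak L(\tau)\le2(\tau e^{d\delta^2})^{1/2}$, so that
$$\mathbb E\,\mathcal E(\hat f)\lesssim\big(e^{d\delta^2}\kappa_n\big)^{1/3}.$$

If each $M_j$ is instead driven by its own always-observed covariate, the mechanism is MAR and the same sum gives its capacity. The distinction between MAR and MNAR thus does not affect the exponent.

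#### Example 2: A few latent causes

Suppose that, given the data and a vector $\xi$ in the unit ball of $\mathbb R^k$, the $M_j$ are independent with log-odds $\alpha_j+\langle\gamma_j,\xi\rangle$, where $\|\gamma_j\|\le1$. The vector $\xi$ may depend on $(X,Y)$ arbitrarily, as the severity of an illness would.

Each $\log\pi(m\mid\xi)$ is $d$-Lipschitz in $\xi$, and the ball has a $1/d$-net of size at most $(3d)^k$. Hence $K(W)\le e(3d)^k$ and
$$\mathbb E\,\mathcal E(\hat f)\lesssim(3d)^{k/2}\sqrt{\kappa_n}.$$
For fixed $k$, polynomially many observations suffice, although every entry may be informatively missing.

#### Example 3: Merged databases

In the database merge model of Ayme et al. (2022), each of $h$ hospitals measures its own set of variables, and each measurement fails with probability $\eta\in(0,1)$. Suppose that failures are independent of each other, of the data and of the hospital. The populations of the hospitals may differ arbitrarily.

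Then $W$ takes at most $h$ values, so $K(W)\le h$ and $\mathbb E\,\mathcal E(\hat f)\lesssim\sqrt{h\kappa_n}$ for every $\eta$. In contrast, for fixed $\eta$, $\mathfrak C_p(d/n)$ equals one until $n$ is exponential in the smallest number of variables that a hospital measures.

### 4.3 Minimax rate at a fixed leakage

One might hope to reduce the factor $d^2$ in Corollary 3.3, or to remove its square root. Neither is possible. Let $\mathcal P_K$ be the set of laws that have a factorization with $K(W)\le K$.

**Theorem 4.5.** Let $d\ge5$, $s=\lfloor(d-1)/4\rfloor$, $k\in[s]$ and $2^k\le K\le2^s$. If $Kd^2\le n\le2^{-k}\binom sk^2Kd^2$, then
$$2^{-k/2}\,d\sqrt{\frac Kn}\ \lesssim\ \inf_{\tilde f}\sup_{\mathbb P\in\mathcal P_K}\mathbb E\,\mathcal E(\tilde f)\ \lesssim\ d\sqrt{\frac{K\log(nd)}n}.$$
The lower bound holds for noiseless linear models with bounded covariates.

The choice $k=1$ covers sample sizes from $Kd^2$ to order $Kd^4$, and a larger fixed $k$ extends the range to any polynomial in $d$. In particular, one bit of leakage is enough to force the rate $n^{-1/2}$ over the first range.

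## 5 Conclusion

For conditionally independent mechanisms, the exponential cost of prediction with missing values is the Shannon capacity of the mechanism. For factorized mechanisms, it is described by $\mathfrak L_\pi$. The complexity $\mathfrak C_p$ corresponds to the extreme case in which the pattern is a noiseless message about the individual.

Computation remains open, and a general efficient method seems unlikely. If $X=0$, $M$ is uniform and $Y$ is a function of $\lfloor\log_2d\rfloor$ unknown bits of $M$, then the law belongs to $\mathcal P_d$. A polynomial-time estimator satisfying Corollary 3.3 would therefore learn juntas of logarithmic size, a long-standing problem (Mossel et al., 2004). It would be useful to know for which mechanisms the capacity can be reached efficiently.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

The choice $\psi\equiv\tau$ gives $\mathfrak L(\tau)\ge\tau$, and it is optimal when $W$ is constant. Since $\psi$ and $\pi_W(m)$ lie in $[0,1]$, we have $\mathbb E[\psi\pi_W(m)]\le p_m\wedge\tau$. If $\pi_W(m)\in\{0,1\}$ and $p_m>0$, this value is attained by $\psi=(1\wedge\tau/p_m)\pi_W(m)$.

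For part 2, take expectations in
$$\psi\,\pi_W(m)\le tQ_m\psi+\pi_W(m)\mathbf 1_{\pi_W(m)>tQ_m}$$
and sum over $m$. The first special case is $Q=p$. The second is $t=K(W)$ and $Q_m=\operatorname{ess\,sup}\pi_W(m)/K(W)$. ∎

### A.2 Key lemma on synthetic samples

**Lemma A.1.** For every factorization and every $N\ge1$, some synthetic sample $v$ of size $N$ satisfies
$$\mathcal E(f_v)\le4\,\mathfrak L\Big(\frac{2(d+1)}{N+1}\Big).$$

*Proof.* **Step 1: a random choice.** Let $(X_k,Y_k,W_k)_{k=0}^N$ be independent copies of $(X,Y,W)$, and take $v=((1,X_k),Y_k,W_k)_{k\in[N]}$. It suffices to bound $\mathbb E\,\mathcal E(f_v)$.

Fix $m$ with $q(m)>0$, and write $\pi_k=\pi_{W_k}(m)$ and $u_k=(1,X_k)^{(m)}$. Let $\hat\theta$ be the minimum-norm minimizer of $\sum_{k=0}^N\pi_k(Y_k-\langle\theta,u_k\rangle)^2$. Define $\theta'$ in the same way without the term $k=0$. The common factor $q(m)$ does not affect minimizers, so $\theta'=\theta_m(v)$. By (1), pattern $m$ contributes $\mathbb E[\pi_0\ell]$ to $\mathbb ER(f_v)$, where
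$$\ell=(Y_0-T\langle\theta',u_0\rangle)^2.$$

**Step 2: leave-one-out.** Put $A=\sum_{k=0}^N\pi_ku_ku_k^\top$ and $h_k=\pi_ku_k^\top A^+u_k$. The $h_k$ are the diagonal entries of an orthogonal projection of rank at most $d+1$. Hence $h_k\in[0,1]$ and, by exchangeability, $\mathbb Eh_0\le(d+1)/(N+1)$.

Subtracting the two normal equations gives
$$A(\hat\theta-\theta')=\pi_0u_0(Y_0-\langle\theta',u_0\rangle).$$
If $\pi_0>0$, then $u_0$ is in the range of $A$, and multiplying by $u_0^\top A^+$ yields
$$Y_0-\langle\hat\theta,u_0\rangle=(1-h_0)(Y_0-\langle\theta',u_0\rangle).$$
Let $a=1-(1-h_0)^2$, so that $0\le a\le1\wedge2h_0$. Clipping does not increase the loss, and $\ell\le4$. Therefore
$$\pi_0\ell=\pi_0(1-h_0)^2\ell+\pi_0a\ell\le\pi_0(Y_0-\langle\hat\theta,u_0\rangle)^2+4\pi_0a.$$

**Step 3: averaging.** By exchangeability, the first term has expectation
$$\frac1{N+1}\,\mathbb E\min_\theta\sum_{k=0}^N\pi_k(Y_k-\langle\theta,u_k\rangle)^2\le\inf_\theta\mathbb E\big[\mathbf 1_{M=m}(Y-\langle\theta,(1,X)^{(m)}\rangle)^2\big].$$
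These infima sum over $m$ to $\inf_{\mathcal F_b}R$. The second term has expectation $4\mathbb E[\pi_{W_0}(m)\psi(W_0)]$, where $\psi(W_0)=\mathbb E[a\mid W_0]$ lies in $[0,1]$ and has mean at most $2(d+1)/(N+1)$. Summing over $m$ proves the lemma. ∎

### A.3 An oracle inequality

We use two classical facts.

**(F1)** If $J\ge\nu$, then $J$ real polynomials of degree at most $D$ in $\nu$ variables realize at most $(8eDJ/\nu)^\nu$ sign vectors in $\{-,0,+\}^J$. This is Warren's bound, in the form given by Goldberg and Jerrum (1995).

**(F2)** Suppose that a class of sets has at most $\Pi$ traces on any $2n'$ points. The probability that some set of mass greater than $\varepsilon$ contains none of $n'$ i.i.d. points is at most $2\Pi\,2^{-\varepsilon n'/2}$ (Blumer et al., 1989).

**Lemma A.2.** For every law and every synthetic sample $v$ of size $N\ge1$,
$$\mathbb ER(\hat f)-R(f_v)\lesssim\frac{Nd\log(nd)}n.$$

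*Proof.* Since $R(\hat f)\le4$, we may assume $N\le n$.

**Step 1: counting.** Fix an input with pattern $m$ and put $u=(1,x)^{(m)}$. Let $A\theta=b$ be the normal equations of (3). The entries of $A$ and $b$ are polynomials of degree at most $d+2$ in the $\nu=N(3d+2)$ parameters. As $A$ is positive semidefinite and $b$ lies in its range,
$$\langle\theta_m(v),u\rangle=\lim_{t\downarrow0}\frac{u^\top\operatorname{adj}(A+t\,\mathrm{Id})\,b}{\det(A+t\,\mathrm{Id})}=\lim_{t\downarrow0}\frac{\sum_{i=0}^{d+1}U_it^i}{\sum_{i=0}^{d+1}V_it^i}.$$
Here $U_i$ and $V_i$ are polynomials in the parameters of degree at most $(d+1)(d+2)$, and $V_{d+1}=1$. The limit is finite, so it equals $U_i/V_i$ for the first $i$ with $V_i\neq0$.

The rounded prediction is thus determined by the signs of the $V_i$ and of $nU_i-lV_i$ for integers $|l|\le n$. On $n$ inputs, this makes $n(d+2)(2n+2)\ge\nu$ polynomials. By (F1), the class $\mathcal G_N$ takes at most $\Pi_N$ vectors of values on any $n$ inputs, where $\log\Pi_N\lesssim Nd\log(nd)$.

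**Step 2: covering.** Let $g=\lfloor nf_v\rfloor/n$, and let $g'\in\mathcal H_N$ agree with $g$ on the first $n'$ observations. Apply (F2) to the sets $\{\tilde g\ne g\}$ with $\tilde g\in\mathcal G_N$, and integrate over $\varepsilon$. This gives
$$\mathbb P(g'(Z)\ne g(Z))\lesssim\frac{1+\log\Pi_N}n,$$
where the probability includes the training sample. The loss is bounded by $4$ and is $4$-Lipschitz in the prediction, so $\mathbb ER(g')-R(f_v)\lesssim(1+\log\Pi_N)/n$.

**Step 3: aggregation.** For $|y|\le1$, the map $z\mapsto e^{-(y-z)^2/8}$ is concave on $[-1,1]$. Jensen's inequality and telescoping of the normalizing constants (Cesa-Bianchi and Lugosi, 2006, Chapter 3) give
$$\sum_{i=n'+1}^{2n'}(Y_i-\hat f_i(Z_i))^2\le\sum_{i=n'+1}^{2n'}(Y_i-g'(Z_i))^2+8\log\frac1{\lambda(g')}.$$
We have $\lambda(g')\ge1/(n\Pi_N)$, and both $\hat f_i$ and $g'$ are independent of observation $i$. Taking expectations and using convexity of $R$ gives $\mathbb ER(\hat f)\le\mathbb ER(g')+8\log(n\Pi_N)/n'$. The three steps prove the lemma. ∎

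### A.4 Proofs of Theorem 3.2 and Corollary 3.3

Take $N=\lfloor2(d+1)/\tau\rfloor$. Then $N\le4d/\tau$ and $2(d+1)/(N+1)\le\tau$, so Lemmas A.1 and A.2 give (4).

For the second statement, let $\mathcal B=\{m:p_m>d/n\}$. If $\mathcal B$ is empty, then $\mathfrak C_p(d/n)=1$ and there is nothing to prove. Otherwise, fix $f\in\mathcal F_b$ with coefficient vectors $\beta_m\in\mathbb R^{d+1}$ that vanish on the hidden coordinates. For each $m\in\mathcal B$, create one record with
$$u=\beta_m,\qquad y=\|\beta_m\|^2,\qquad w_{j,b}=\mathbf 1_{b=m_j}.$$
Then $f_v=Tf$ on the patterns of $\mathcal B$ and $f_v=0$ elsewhere, so $R(f_v)\le R(f)+\mathbb P(M\notin\mathcal B)$. Apply Lemma A.2, take the infimum over $f$, and use $\mathfrak C_p(d/n)=|\mathcal B|d/n+\mathbb P(M\notin\mathcal B)$.

The first bound of the corollary is trivial if $\kappa_n\ge1$. Otherwise, use $\mathfrak L(\tau)\le K(W)\tau$ with $\tau=\sqrt{\kappa_n/K(W)}$.

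For the second bound, $\mathbb E(\log\Lambda)_-\le\mathbb E\Lambda^{-1}\le1$. Hence $\mathbb P(\Lambda>t)\le(I(W;M)+1)/\log t$ for $t>1$. Take $\tau=\kappa_n^{1/2}$ and $t=\kappa_n^{-1/4}$ in (4) and Lemma 3.1, and note that $\kappa_n^{1/4}\le4/\log(1/\kappa_n)$. ∎

## B Proofs of the main result

### B.1 Key lemma on random codes

**Lemma B.1.** Let $\pi$ be any mechanism and $\mu$ any law on $\mathcal X$. Let $\Lambda=\pi(M\mid X)/p_M$ with $X\sim\mu$. For $\varepsilon\in(0,1)$,
$$\mathcal R_n(\pi)\ge\mathbb P(\Lambda>n/\varepsilon^2)-2\varepsilon,$$
even if the training covariates are fully observed.

*Proof.* Let $N=\lceil n/\varepsilon\rceil$. Draw $x_1,\dots,x_N$ from $\mu$ and uniform signs $s_1,\dots,s_N$, all independently. Given these, consider the law in $\mathcal P(\pi)$ under which $(X,Y)=(x_J,s_J)$, with $J$ uniform on $[N]$. We average the excess risk over this random law.

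**Step 1: the estimator.** With probability at least $1-n/N\ge1-\varepsilon$, the test index $J$ does not occur in training. On that event, $s_J$ is a uniform sign independent of the training sample and the test input. The average risk of any estimator is therefore at least $1-\varepsilon$.

**Step 2: the comparator.** Let $\rho_k(m)=\pi(m\mid x_k)/\sum_l\pi(m\mid x_l)$ be the posterior law of $J$ given $M=m$. The predictor $g(m)=\sum_ks_k\rho_k(m)$ is constant on each pattern, so it belongs to $\mathcal F_b$. It equals $\mathbb E[Y\mid M=m]$ and thus has risk $1-\mathbb Eg(M)^2$. Averaged over the signs, this risk is
$$1-\mathbb E\sum_k\rho_k(M)^2=1-\mathbb E\rho_J(M).$$
Given $(J,x_J,M)$, the other $x_l$ still have law $\mu$. By Jensen's inequality and $N-1\le n/\varepsilon$,
$$\mathbb E\rho_J(M)\ge\mathbb E\frac{\Lambda}{\Lambda+N-1}\ge\frac{\mathbb P(\Lambda>n/\varepsilon^2)}{1+\varepsilon}\ge\mathbb P(\Lambda>n/\varepsilon^2)-\varepsilon .$$
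Subtracting the two risks proves the lemma. ∎

For Remark 4.4, both steps apply unchanged on the event that $X_{d+1}$ is hidden at test time, which has probability $\eta$. Off this event, the comparator predicts $X_{d+1}$ and has no loss. Resetting the other covariates to zero affects neither step. After that reset, the Bayes predictor is $X_{d+1}$ when this covariate is observed and $g$ otherwise.

### B.2 Proof of Theorem 4.1

Lemma 3.1 gives $\mathfrak L(\varepsilon^3/n)\le\varepsilon+\mathbb P(\Lambda>n/\varepsilon^2)$. Combining this with Lemma B.1 and taking the supremum over $\mu$ proves the lower bound. For the upper bound, take $\tau=c_0\kappa_n/\varepsilon$ in (4). If this value exceeds one, the bound is trivial. ∎

### B.3 Proof of Lemma 4.3

**Step 1: smoothing.** Obtain $M'$ by flipping each bit of $M$ independently with probability $\alpha=1/(d+1)$. Let $\pi'$ be the resulting mechanism and $p'$ the law of $M'$. The mechanism $\pi'$ has the form (2), with probabilities in $[\alpha,1-\alpha]$. Its capacity is at most $C$ by data processing, and $\pi'\ge(1-\alpha)^d\pi\ge\pi/e$.

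Put $F(x,m)=\log(\pi'(m\mid x)/p'_m)$. Then
$$\log\Lambda\le F(X,M)+1+\log(p'_M/p_M).$$
The positive part of the last term has expectation at most $\mathbb E[p'_M/p_M]\le1$. Also, the law of $(X,M)$ is at most $e$ times that of $(X,M')$. Writing $F$ for $F(X,M')$ from now on, we get
$$\mathbb E(\log\Lambda-C)_+\le2+e\,\mathbb E(F-C)_+.\tag{6}$$

**Step 2: the conditional mean.** Let $D=\mathbb E[F\mid X]=\mathrm{KL}(\pi'(\cdot\mid X)\,\|\,p')$, and let $A=\{D>C\}$. If $\mathbb P(A)>0$, let $p'_A$ be the law of $M'$ given $A$, so that $p'\ge\mathbb P(A)p'_A$. Conditioning on $A$ changes only the input law, hence
$$\mathbb E[D\mid A]\le\mathbb E\big[\mathrm{KL}(\pi'(\cdot\mid X)\,\|\,p'_A)\mid A\big]+\log\frac1{\mathbb P(A)}\le C+\log\frac1{\mathbb P(A)}.$$
It follows that $\mathbb E(D-C)_+\le\sup_{0<t\le1}t\log(1/t)=1/e$.

**Step 3: the conditional variance.** Define
$$U_j=\log\frac{\pi'_j(M'_j\mid X)}{p'(M'_j\mid M'_{-j})},$$
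where $\pi'_j$ is the $j$th factor of $\pi'$. The denominator is an average of numbers in $[\alpha,1-\alpha]$, so $U_j\le\log(d+1)$. Conditional independence gives $\mathbb E[e^{-U_j}\mid X,M'_{-j}]=1$.

The variable $F-U_j$ is a function of $(X,M'_{-j})$ alone. The Efron–Stein inequality, applied given $X$, therefore yields
$$\mathbb E(F-D)^2\le\sum_j\mathbb EU_j^2.$$

For every real $u$,
$$u^2\le(2+u_+)(u-1+e^{-u}).$$
For $u\le0$, this follows from $e^{-u}\ge1-u+u^2/2$. For $u\ge0$, the difference of the two sides is $u-2+(2+u)e^{-u}$, which vanishes at zero and has derivative $1-(1+u)e^{-u}\ge0$. Since $u-1+e^{-u}\ge0$ and $\mathbb Ee^{-U_j}=1$, we obtain
$$\mathbb EU_j^2\le(2+\log(d+1))\,\mathbb EU_j.$$
Finally, conditioning reduces the entropy $H$, so
$$\sum_j\mathbb EU_j=\sum_j\big[H(M'_j\mid M'_{-j})-H(M'_j\mid X)\big]\le\sum_j\big[H(M'_j\mid M'_{<j})-H(M'_j\mid X)\big]=I(X;M')\le C.$$

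**Step 4: conclusion.** As $F-D$ is centered,
$$\mathbb E(F-D)_+=\tfrac12\mathbb E|F-D|\le\tfrac12\sqrt{C(2+\log(d+1))}.$$
Together with Step 2 and (6), this gives $\mathbb E(\log\Lambda-C)_+\le3+\frac e2\sqrt{C(2+\log(d+1))}\le\Delta-1$. ∎

### B.4 Proof of Theorem 4.2

For part 1, put $t=e^{C+12\Delta/\varepsilon}$ and $\tau=\varepsilon/(12t)$. Lemma 4.3 and Markov's inequality give $\mathbb P(\Lambda>t)\le\varepsilon/12$. By Lemma 3.1, $4\mathfrak L(\tau)\le2\varepsilon/3$. The condition on $n$ gives $c_0\kappa_n/\tau\le\varepsilon/3$, and (4) concludes.

For part 2, choose a law of $X$ with $\mathbb E\log\Lambda\ge C-1$. By Lemma 4.3,
$$\mathbb E(C-\log\Lambda)_+=C-\mathbb E\log\Lambda+\mathbb E(\log\Lambda-C)_+\le\Delta.$$
The condition on $n$ then implies
$$\mathbb P\big(\Lambda\le n/(\varepsilon/3)^2\big)\le\mathbb P(C-\log\Lambda\ge3\Delta/\varepsilon)\le\varepsilon/3.$$
Lemma B.1 with $\varepsilon/3$ gives $\mathcal R_n(\pi)\ge1-\varepsilon$.

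The upper bound in (5) follows from part 1. Since $C\le d\log 2$, the factor $\log(nd)$ adds only $O_\varepsilon(\log(2d))$ to $\log n$. The lower bound follows from part 2, applied with $(1-\varepsilon)/2$. ∎

## C Proof of Theorem 4.5

The upper bound is Corollary 3.3. For the lower bound, set
$$g=\lfloor\log_2K\rfloor-k,\qquad G=2^g,\qquad r=\Big\lceil\sqrt{2^kn/(Kd^2)}\Big\rceil,\qquad\gamma=\frac1{64}.$$
The hypotheses give $0\le g\le s$, $r\le\binom sk$ and $r\le2\sqrt{2^kn/(Kd^2)}$. Since $G\ge2^{-k-1}K$ and $s\ge d/8$, we also have
$$r^2Gs^2\ge n/128.\tag{7}$$
Fix distinct subsets $S_1,\dots,S_r$ of $[s]$ of size $k$, and put $\chi_l(\sigma)=\prod_{j\in S_l}\sigma_j$.

**Step 1: the family.** The laws are indexed by $\omega\in\{\pm1\}^{[G]\times[s]\times[s]\times[r]}$. Draw independently and uniformly
$$\Gamma\in[G],\quad\sigma\in\{\pm1\}^s,\quad B\in[s],\quad J\in[s],\quad L\in[r],\quad Y\in\{\pm1\}.$$
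Given these, draw independent signs $U_1,\dots,U_s$, where $U_j$ has mean $Y/2+\gamma\,\omega_{\Gamma,B,j,L}\,\chi_L(\sigma)$. The covariates contain four blocks of length $s$.

1. The first block is zero. Its first $g$ pattern bits encode $\Gamma$, and its other entries are observed.
2. The second block is zero, and its pattern encodes $\sigma$.
3. The third block is the basis vector $e_B$ and is always observed.
4. The fourth block is $(U_1,\dots,U_s)$, of which only $U:=U_J$ is observed.

One more covariate equals $Y$ and is always hidden, so the model is linear. Any remaining covariates are zero and observed.

Let $q$ be the law of $M$. Given $(X,Y)$ and $(\Gamma,L,\sigma_{S_L})$, the pattern has law $q$ conditioned on the values of $g+k$ independent fair bits. This is a factorization: take $W_{j,\cdot}$ to be twice the indicator of the prescribed value on these bits, and one elsewhere. Hence $K(W)\le2^{g+k}\le K$.

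**Step 2: a linear comparator.** An observation is equivalent to $(\Gamma,\sigma,B,J,U,Y)$. Its density with respect to the uniform law is
$$1+U\Big(\frac Y2+\mu_\omega\Big)\ge\frac14,\qquad\text{where}\quad\mu_\omega=\frac\gamma r\sum_{l=1}^r\omega_{\Gamma,B,J,l}\,\chi_l(\sigma).$$
Thus $Z$ has density $1+U\mu_\omega\ge3/4$ with respect to its uniform law $Q$, and $f^\star=U/(2(1+U\mu_\omega))$.

Let $f_\omega=(U-\mu_\omega)/2$. On each pattern, $(\Gamma,\sigma,J)$ is fixed and $\mu_\omega$ is linear in $e_B$, so $f_\omega\in\mathcal F_b$. The identity $(1+t)^{-1}=1-t+t^2/(1+t)$ gives $|f^\star-f_\omega|\le\mu_\omega^2$. Let $\|\cdot\|$ be the $L^2$ norm under the law of $Z$. Every predictor $f$ satisfies
$$\begin{aligned}\mathcal E(f)&\ge\|f-f^\star\|^2-\|f_\omega-f^\star\|^2\\&\ge\tfrac12\|f-f_\omega\|^2-2\|f_\omega-f^\star\|^2\ \ge\ \tfrac38\|f-f_\omega\|_{L^2(Q)}^2-2\,\mathbb E\mu_\omega^4.\end{aligned}\tag{8}$$
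The law of $(\Gamma,\sigma,B,J)$ does not depend on $\omega$. The fourth moment of a sum of independent signs therefore bounds the average of $\mathbb E\mu_\omega^4$ over uniform $\omega$ by $3\gamma^4/r^2$.

**Step 3: Assouad's argument.** The $Gs^2r$ functions $\mathbf 1_{(\Gamma,B,J)=c}\,\chi_l(\sigma)$ are orthogonal in $L^2(Q)$, with squared norm $1/(Gs^2)$. Given an estimator $\tilde f$, let $\gamma\hat\omega_{c,l}/(2r)$ be the coefficients of the projection of $U/2-\tilde f$ on these functions. Bessel's inequality gives
$$\|\tilde f-f_\omega\|^2_{L^2(Q)}\ge\frac{\gamma^2}{4r^2Gs^2}\sum_{c,l}(\hat\omega_{c,l}-\omega_{c,l})^2.\tag{9}$$

Flipping one coordinate of $\omega$ changes the density by $2\gamma/r$ in absolute value, on a set of uniform measure $1/(Gs^2)$. The $\chi^2$ divergence for one observation is then at most $16\gamma^2/(r^2Gs^2)$. By (7), the Kullback–Leibler divergence between the two samples is at most $2048\gamma^2=1/2$. Pinsker's inequality bounds their total variation distance by $1/2$.

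Since $(z-1)^2+(z+1)^2\ge2$ for every real $z$, each squared error in (9) has expectation at least $1/2$ under uniform $\omega$. The right side of (9) therefore has average at least $\gamma^2/(8r)$. By (8), the average excess risk is at least
$$\frac{3\gamma^2}{64r}-\frac{6\gamma^4}{r^2}\ \ge\ \frac{\gamma^2}{32r}\ \gtrsim\ 2^{-k/2}\,d\sqrt{\frac Kn}.\qquad∎$$
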